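\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Mstb}{M^{p\text{-}stb}}

\begin{document}
\title{Sorting in Networks: A Short Proof and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who complement their own type may stay apart even when mixing would raise welfare. \citet{BN15} states a theorem to this effect for networks with transfers, supermodular link values and hyperbolic decay, where agents have a quota of at least two links and every type outnumbers the quota. Its hardest part says that, with two types and moderate positive spillovers, the pairwise stable networks are exactly those that are sorted, connected within types and use every quota. We give a short proof of a corrected form of the theorem, in which one extremal choice replaces an induction along chains of deviations. Examples show that the two corrections are needed. First, two arguments in the stability threshold must be interchanged. Second, the characterization can fail when the quota and the size of a type are both odd. We prove it in all other cases. In the odd case we prove it below a smaller threshold, and show that between the two thresholds any exception has exactly one link across types.
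\end{abstract}

\section{Introduction}

Friends tend to resemble one another, a regularity documented at length by \citet{MSC01}. The standard economic explanation is that of \citet{Becker73}: when types are complements, matching like with like is both stable and efficient. In a network, however, agents also benefit from the friends of their friends, as in \citet{JW96}. A link between two groups then creates value that its two endpoints do not capture.

Theorem 1 of \citet{BN15} describes the resulting tension. It concerns networks in which links stay within types, each type is connected and all agents fill their quota. It asserts that (i) these networks are inefficient once spillovers pass a low threshold; (ii) they are pairwise stable up to a higher one; (iii) with two types, no other network is pairwise stable for positive spillovers below the higher threshold; and (iv) they exist under a parity condition. Nearly all the work lies in (iii), because every other network must be ruled out under every system of transfers.

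\paragraph{Contributions}
The first contribution is a short proof. The original argument for (iii) builds an alternating sequence of links across types by induction and carries connectivity conditions along it. It then sums bounds on transfers over the sequence, with separate cases for returns after an odd and an even number of steps. We need no sequence. Setting aside at most two ends of links, we take the agent who does worst from a link across types and find her a blocking partner directly. The only tools are the number of links in a tree and the fact that a farthest agent lies on no shortest path to the others.

The second contribution concerns the statement, which cannot be proved exactly as printed. The printed stability threshold interchanges two arguments of the link value. We give the exact threshold, which agrees with the printed one when types have equal sizes or link values are symmetric. More substantially, property (iii) is false without a further condition. We prove it on the whole range of spillovers under the parity condition of (iv), that is, whenever the networks it describes exist. Without that condition we prove it on a smaller range, and an example shows that this range cannot be enlarged in general.

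\paragraph{Related literature}
The closest work is \citet{BN15}. From it we take the model, the moves behind (i) and (ii), the quantity $\Upsilon$ below, and the idea of blocking with a partner of one's own type who pays for a dispensable link. We use none of its lemmas. The later journal article \citet{BN20} also announces uniqueness for two types. Only its abstract was available to us and its hypotheses may differ, so our comparisons and corrections refer to the arXiv text. Stable segregation in a related model, with endogenous linking costs, is studied by \citet{MZ17}.

Without spillovers the model is an instance of the stable fixtures problem with payments of \citet{BKPW18}. There stability is tested through each agent's least valuable link, and our use of slots follows that viewpoint. Lemma~\ref{lem:partner} adapts the textbook proof that a connected graph has a vertex whose removal leaves it connected. The networks used for (iv) are those of \citet{Harary62}.

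\paragraph{Paper organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:sorting} states the theorem. Section~\ref{sec:limits} gives the counterexamples and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:aux} holds two auxiliary results and Appendix~\ref{app:proofs} the proof.

\section{Model}\label{sec:model}

Each agent $i$ in a finite set $N$ has a type $x_i$. The set of types present is $X\subset\mathbb{R}$, with $|X|\ge2$, and $n_x$ agents have type $x$.

\paragraph{Linking and networks}
A \emph{network} $\mu$ is a set of undirected links on $N$ in which nobody has more than $\kappa$ links. The number $\kappa$ is the \emph{degree quota}. A \emph{cross link} joins agents of different types. We write $\mu-ij$ for $\mu$ with the link $ij$ deleted.

\paragraph{Network measures}
The neighbors of $i$ form the set $\nu_i(\mu)$. Her \emph{component} $C_i(\mu)$ consists of herself and all agents connected to her by a path. A \emph{cluster} is a component of the network that remains when all cross links are deleted. Thus the members of a cluster share one type.

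\paragraph{Utility}
An agent of type $x$ values one of type $y$ at $z(x,y)>0$, and $Z(x,y)=z(x,y)+z(y,x)$. Decay is \emph{hyperbolic}: a neighbor has weight $1$, any other connected agent has weight $\delta\in[0,1]$, and the rest have weight $0$. Equivalently,
\begin{equation}\label{eq:u}
u_i(\mu)=(1-\delta)\sum_{j\in\nu_i(\mu)}z(x_i,x_j)\;+\;\delta\sum_{j\in C_i(\mu)\setminus\{i\}}z(x_i,x_j).
\end{equation}
We call the second term the value of $i$'s \emph{connections}. A network is \emph{efficient} if it maximizes $U=\sum_iu_i$.

\paragraph{The game framework}
Agent $i$ receives a net transfer $\tau_{ij}=-\tau_{ji}$ from $j$, and her net payoff is $u_i+\sum_j\tau_{ij}$. In a \emph{move}, a coalition deletes any links of its members, forms links among its members, and resets the transfers among them. The transfer on a deleted link to an outsider lapses. Other transfers with outsiders are unchanged.\footnote{Nothing below changes if a transfer between unlinked agents can also be stopped at will. We always establish stability with $\tau=0$, and instability by moves that do not use this option.}

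\paragraph{Stability}
A move \emph{blocks} if it raises the net payoff of every member. Since members can compensate one another, this can be arranged exactly when the \emph{surplus}, the change in the sum of their net payoffs, is positive. A network is \emph{pairwise stable} if, for some $\tau$, no coalition of one or two agents blocks it. The set of such networks is $\Mstb$.

\section{Sorting in type}\label{sec:sorting}

\begin{definition}
$\hat M$ is the set of networks with no cross link in which each type forms one cluster and every agent has $\kappa$ links.
\end{definition}

For distinct types $x,y$ let
\[
\hat Z_{xy}=\frac{Z(x,x)+Z(y,y)}{2Z(x,y)}-1,\qquad
m_{xy}=\frac{n_y\,z(x,y)+n_x\,z(y,x)}{Z(x,y)}.
\]
\emph{Supermodularity} means $\partial^2Z/\partial x\,\partial y>0$. We use only its consequence $\hat Z_{xy}>0$. The thresholds are
\[
\underline\delta=\min_{x\ne y}\frac{\hat Z_{xy}}{\hat Z_{xy}+\frac12n_xn_y},\qquad
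\delta^*=\min_{x\ne y}\frac{\hat Z_{xy}}{\hat Z_{xy}+2m_{xy}},\qquad
\bar\delta=\min_{x\ne y}\frac{\hat Z_{xy}}{\hat Z_{xy}+m_{xy}}.
\]

\begin{theorem}\label{thm:main}
Assume supermodularity, hyperbolic decay, $\kappa\ge2$ and $n_x>\kappa$ for every type $x$.
\begin{enumerate}[(i)]
\item If $\delta>\underline\delta$, no network in $\hat M$ is efficient.
\item A network in $\hat M$ is pairwise stable if and only if $\delta\le\bar\delta$.
\item Let $|X|=2$ and $0<\delta<\bar\delta$. If $\kappa n_x$ is even for both types, or if $\delta<\delta^*$, then $\Mstb=\hat M$. In the remaining case, any pairwise stable network consists of one cluster of each type and exactly one cross link.
\item $\hat M$ is non-empty if and only if $\kappa n_x$ is even for every type $x$.
\end{enumerate}
\end{theorem}

Every type has at least three agents, so $m_{xy}\le\max(n_x,n_y)<\frac12n_xn_y$. Hence $\underline\delta<\bar\delta$, and between these values the networks in $\hat M$ are stable but inefficient.

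The idea behind (iii) is as follows. Give each end of a cross link a score: what its owner is sure to gain by trading that link for one to her own type. For $\delta<\bar\delta$ the two scores of any cross link add up to the same positive number, whatever the transfer. So the largest score is positive, and it stays positive when any other score is added to it. Its owner can therefore block with a new partner of her own type who gives up either a cross link or something that costs nothing. What needs care is that the two deletions should not break valuable connections.

\section{Limits to sorting}\label{sec:limits}

Theorem~\ref{thm:main} departs from the statement in \citet{BN15} in two places. The first is the proviso in (iii).

\begin{example}\label{ex:bridge}
Let $X=\{0,1\}$, $z(x,y)=2-(x-y)^2$, $\kappa=3$ and $n_0=n_1=5$. Then $\hat Z_{01}=1$ and $m_{01}=5$, so $\delta^*=1/11$ and $\bar\delta=1/6$. The printed stability bound is also $1/6$. Give the agents $1,\dots,5$ of type $0$ the links
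\[
12,\ 13,\ 24,\ 25,\ 34,\ 35,\ 45.
\]
Copy these links on the agents $1',\dots,5'$ of type $1$, add the cross link $11'$, and set $\tau=0$.

Agents $1$ and $1'$ have utility $5(1-\delta)+13\delta$. All others have $6(1-\delta)+13\delta$, the most that any network can give. A blocking move must therefore include one of $1,1'$, say $1$, and raise her utility. This requires that she has three links to her own type. So she deletes $11'$, and the other member of the coalition has type $0$. No cross link remains, and each member gets at most $6(1-\delta)+8\delta$. The surplus is at most $(1-\delta)-10\delta=1-11\delta$.

The network is thus pairwise stable for every $\delta\in[\delta^*,\bar\delta)$, although it is not in $\hat M$.
\end{example}

The original proof treats the new partner as losing nothing when she replaces an own-type link that lies on a cycle. In the example she also loses everyone she reached through $11'$.

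The second departure is the threshold. In place of $m_{xy}$, the printed bound on $\bar\delta$ has an expression equal to $[n_xz(x,y)+n_yz(y,x)]/Z(x,y)$. This weights an agent's valuation by the size of her own type, whereas she gains access to the other type.

\begin{example}\label{ex:threshold}
Let $X=\{0,1\}$, $z(x,y)=3-2x-y+3xy$, $\kappa=2$, $n_0=3$ and $n_1=6$. Then $\hat Z_{01}=1$ and $m_{01}=5$, while the printed expression equals $4$. The printed bound asserts that $\hat M$ is stable up to $\delta=1/5$. By Theorem~\ref{thm:main}(ii), every network in the non-empty set $\hat M$ is unstable for $\delta>1/6$.
\end{example}

\section{Concluding discussion}\label{sec:discussion}

The proof of (iii) relies on there being two types, so that the scores on every cross link have the same sum. It also relies on hyperbolic decay, so that deleting a link on a cycle leaves all connections intact. We make no claim about constant decay. When some $\kappa n_x$ is odd and $\delta^*\le\delta<\bar\delta$, we have determined the form a stable network must take and shown that one can exist. We have not listed all the parameters for which one does.

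\appendix
\section{Auxiliary results}\label{app:aux}

The assumptions of Theorem~\ref{thm:main} hold throughout. Fix transfers $\tau$. Each agent owns $\kappa$ \emph{slots}, each of which is vacant or holds one of her links. We write $(i,j)$ for the slot of $i$ that holds $ij$. To \emph{release} a slot is to delete the link it holds, if any.

A slot is \emph{cheap} if it is vacant, or if it is a slot $(i,j)$ such that $x_i=x_j$, the link $ij$ lies on a cycle, and $\tau_{ij}\le0$. Releasing a cheap slot changes no component. Since $\tau_{ij}=-\tau_{ji}$, every own-type link on a cycle fills at least one cheap slot.

\begin{fact}\label{fact:cheap}
In a cluster that meets at most one cross link, some agent has a cheap slot.
\end{fact}
\begin{proof}
This is clear if the cluster contains a cycle. Otherwise it is a tree, say on $h$ agents, and its internal links leave $\kappa h-2(h-1)\ge2$ slots unfilled. At most one of these holds a cross link, so another is vacant.
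\end{proof}

A \emph{stranger} to $i$ is another agent of her type who is not her neighbor. An agent with a vacant slot always has a stranger, because $n_x>\kappa$.

\begin{lemma}\label{lem:partner}
Let $i$ have type $x$ and a vacant slot in a network $\eta$. Let $C$ be a component of $\eta$ that contains a stranger to $i$. If no stranger in $C$ has a cheap slot, then some stranger in $C$ has a cross link whose deletion leaves the type-$x$ agents of $C$ connected to one another.
\end{lemma}
\begin{proof}
Take a root $r\in C$, with $r=i$ if $i\in C$. Let $k$ be a type-$x$ agent of $C$ farthest from $r$. Since $C$ contains a stranger, $k$ is one. She has no cheap slot, so she has $\kappa$ neighbors.

Choose a neighbor $l$ of $k$ who is not a neighbor of $i$, such that $k$ is still connected to $r$ in $\eta-kl$. If $k$ and $i$ have a common neighbor, then $r=i$ and any $l\in\nu_k(\eta)\setminus\nu_i(\eta)$ will do. One exists because $i$ has fewer than $\kappa$ neighbors. If they have no common neighbor, fix a path from $k$ to $r$ and take a link $kl$ not on it. One exists because $\kappa\ge2$.

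By the choice of $k$, a shortest path from $r$ to any other type-$x$ agent of $C$ avoids $k$. So all type-$x$ agents of $C$ are connected to $r$ in $\eta-kl$. If $l$ had type $x$, then $kl$ would join two strangers and lie on a cycle, and one of them would have a cheap slot. Hence $kl$ is a cross link.
\end{proof}

\section{Proofs}\label{app:proofs}

A \emph{swap} is a move in which two unlinked agents each release one slot and then link to each other. For distinct types $x,y$ put
\[
a_x=(1-\delta)z(x,x),\qquad e_{xy}=\delta n_yz(x,y),\qquad b_{xy}=(1-\delta)z(x,y)+e_{xy}.
\]
For an agent of type $x$, an own-type link adds $a_x$ to the first term of \eqref{eq:u}. Connections to all of type $y$ are worth $e_{xy}$ to her, and these together with one link to type $y$ are worth $b_{xy}$. The definitions give
\begin{equation}\label{eq:Y}
\Upsilon_{xy}:=a_x+a_y-b_{xy}-b_{yx}=Z(x,y)\bigl[(1-\delta)\hat Z_{xy}-\delta m_{xy}\bigr].
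\end{equation}

\subsection{Sorting: inefficiency, stability and existence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\mu\in\hat M$ and let $x,y$ attain $\underline\delta$. All degrees are at least two, so there are links $ii'$ within type $x$ and $jj'$ within type $y$ that lie on cycles. Replace them by $ij$ and $i'j'$. Degrees are unchanged and the two components merge, so $U$ changes by
\[
Z(x,y)\bigl[\delta n_xn_y-2(1-\delta)\hat Z_{xy}\bigr].
\]
This is positive for $\delta>\underline\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mu\in\hat M$. By \eqref{eq:Y}, $\delta\le\bar\delta$ means that every $\Upsilon_{xy}\ge0$. In that case take $\tau=0$. Each agent already has the highest utility possible in a network without cross links, so a blocking pair must form a cross link, say between types $x$ and $y$. Each member must give up an own-type link to do so. They gain at most $b_{xy}-a_x$ and $b_{yx}-a_y$, and the surplus is at most $-\Upsilon_{xy}\le0$.

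Suppose instead that some $\Upsilon_{xy}<0$. For any $\tau$, Fact~\ref{fact:cheap} gives a cheap slot in each of the types $x$ and $y$. The swap that releases them has surplus at least $-\Upsilon_{xy}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
In a network of $\hat M$, type $x$ has $\kappa n_x/2$ links, so $\kappa n_x$ is even. Conversely, seat each type around a circle and link every agent to the $\lfloor\kappa/2\rfloor$ nearest agents on each side. If $\kappa$ is odd, then $n_x$ is even and we also link opposite agents. As $2\le\kappa<n_x$, each type is connected and all degrees equal $\kappa$.
\end{proof}

\subsection{Sorting: characterization for two types}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By (ii), $\hat M\subseteq\Mstb$. Let $\mu$ be pairwise stable with transfers $\tau$. As $\delta<\bar\delta$, the number $\Upsilon=\Upsilon_{xy}=\Upsilon_{yx}$ is positive. Give each cross slot $(i,j)$, where $x_i=x$ and $x_j=y$, the score
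\[
g_{ij}=a_x-b_{xy}-\tau_{ij},\qquad\text{so that}\qquad g_{ij}+g_{ji}=\Upsilon.
\]
All swaps below are between agents of the same type, say $x$. Leaving aside changes in connections, a member of such a swap gains
\begin{equation}\label{eq:gain}
\begin{cases}
a_x&\text{if she releases a vacant slot,}\\
\text{at least }0&\text{if she releases any cheap slot,}\\
g_{ij}+e_{xy}&\text{if she releases the cross slot }(i,j).
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 1: every cluster meets at most one cross link.}
Call a cross slot $(i,j)$ \emph{critical} if the cluster of $j$ contains more than half of $j$'s type and meets no cross link other than $ij$. Two clusters cannot both contain more than half of a type, so each type owns at most one critical slot.

Suppose a cluster meets two cross links. The two slots at their far ends are not critical, and at most one of the two slots at their near ends is. So one of these links fills two non-critical slots, whose scores add up to $\Upsilon>0$. Let $(i,j)$ have the largest score among all non-critical cross slots. Then $g_{ij}>0$. Write $x=x_i$, $y=x_j$ and $\eta=\mu-ij$.

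Let $T=C_i(\mu)\setminus C_i(\eta)$, which is either empty or the component of $j$ in $\eta$. If $T$ contains an agent of type $x$, put $C=T$. Otherwise let $C$ be any component of $\eta$ that contains a stranger to $i$. In this second case $T$ is empty or is a cluster whose only cross link is $ij$, so $|T|\le n_y/2$ because $(i,j)$ is not critical. In both cases $C$ contains a stranger to $i$, and
\begin{equation}\label{eq:half}
T\setminus C\text{ consists of at most }n_y/2\text{ agents, all of type }y.
\end{equation}
Note also that everyone connected in $\mu$ to $i$ or to a member of $C$ lies in $C_i(\eta)\cup C\cup T$.

Suppose first that a stranger $k\in C$ has a slot that is cheap in $\eta$. Let $i$ and $k$ swap, releasing $(i,j)$ and that slot. Their new component is $C_i(\eta)\cup C$, so by \eqref{eq:half} each loses connections worth at most $e_{xy}/2$. By \eqref{eq:gain} the surplus is at least $g_{ij}>0$, a contradiction.

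Otherwise Lemma~\ref{lem:partner} gives a stranger $k\in C$ and a cross link $kl\in\eta$. The slot $(l,k)$ is not critical. If it were, the cluster of $k$ would meet only the cross link $kl$ and so would not contain $i$. It would then consist of strangers in $C$, one of whom has a cheap slot in $\eta$ by Fact~\ref{fact:cheap}. Hence $g_{lk}\le g_{ij}$. Let $i$ and $k$ swap, releasing $(i,j)$ and $(k,l)$. By the lemma they are then connected to all type-$x$ agents of $C_i(\eta)\cup C$. By \eqref{eq:half} neither loses a connection to type $x$, so each loses connections worth at most $e_{xy}$. The surplus is at least
\[
g_{ij}+g_{kl}\ \ge\ g_{lk}+g_{kl}=\Upsilon>0,
\]
again a contradiction.

\medskip\noindent\emph{Step 2: each type forms one cluster.}
Suppose two clusters have the same type. A path between them would pass through a cluster that meets two cross links, so by Step 1 they lie in different components. By Fact~\ref{fact:cheap} each contains a cheap slot. The swap that releases these slots destroys no connection and creates new ones. Since $\delta>0$, it blocks.

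\medskip\noindent\emph{Step 3: vacant slots and the last cross link.}
By Steps 1 and 2 there is at most one cross link. If an agent $v$ of type $x$ has a vacant slot, then no stranger to $v$ has a cheap slot, since their swap would have surplus at least $a_x>0$. By Lemma~\ref{lem:partner},
\begin{equation}\label{eq:vacant}
\text{every agent with a vacant slot has a stranger who holds a cross link.}
\end{equation}
So if there is no cross link, no slot is vacant and $\mu\in\hat M$.

It remains to consider a single cross link $ij$, with $x_i=x$ and $x_j=y$. We show that $\kappa n_x$ or $\kappa n_y$ is then odd, and that $\delta\ge\delta^*$. Together with (iv), this proves (iii).

If an agent of type $x$ has a vacant slot, then by \eqref{eq:vacant} she can swap with $i$, who releases $(i,j)$. Each loses connections worth $e_{xy}$, so the surplus is
\[
a_x+g_{ij}-e_{xy}\ \ge\ g_{ij}+a_x-b_{xy}.
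\]
If both types had a vacant slot, the two such surpluses would add up to at least $2\Upsilon>0$, and one of the swaps would block. So some type has no vacant slot. One of its slots holds the cross link and the others are paired by own-type links. Its number of slots, $\kappa n_x$ or $\kappa n_y$, is therefore odd.

Finally, $\mu-ij$ has no cross link, so by Lemma~\ref{lem:partner} some stranger to $i$ has a slot that is cheap in $\mu-ij$. In the swap that releases it and $(i,j)$, each member loses connections worth $e_{xy}$. The surplus is at least $g_{ij}-e_{xy}$, so stability gives $g_{ij}\le e_{xy}$. Likewise $g_{ji}\le e_{yx}$. Adding these, we get $\Upsilon\le\delta m_{xy}Z(x,y)$, which by \eqref{eq:Y} says that $\delta\ge\delta^*$.
\end{proof}

\end{document}
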